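\documentclass[fleqn,final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{notation}{Notation}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{propone}{Proposition 1}
\newtheorem*{proptwoa}{Proposition 2a}
\newtheorem*{proptwob}{Proposition 2b}
\newtheorem*{propthree}{Proposition 3}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{One and two sample estimates of Kolmogorov-Smirnov distances with the least possible bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
As an estimate of the Kolmogorov-Smirnov (KS) distance $d(F,G)$, the statistic $d(F_n,G_m)$ has worst-case bias of order $N^{-1/2}$, where $N=nm/(n+m)$.
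We show that the least possible worst-case bias is of order $N^{-1}$, and we determine the whole trade-off between bias and variance up to absolute constants.
We then consider the KS-distance defined by an arbitrary Vapnik-Chervonenkis class of sets.
Up to logarithmic factors, the least bias that can be guaranteed for its Lipschitz functionals is the combinatorial discrepancy of the class divided by the sample size.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are independent real observations, the former with cumulative distribution $F$ and the latter with cumulative distribution $G$.
We write $F_n$ and $G_m$ for the empirical distributions, $I(\cdot)$ for an indicator, and $d(F,G):=\sup_x|F(x)-G(x)|$ for the Kolmogorov-Smirnov (KS) distance.
The effective sample size is $N:=nm/(n+m)$.
The one sample case, in which $G$ is known and continuous, is included by setting $m=\infty$ and $N=n$.
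The letters $c$ and $C$ stand for positive absolute constants, whose values may change from line to line.

\cite{UP24} proposed that $d(F_n,G_m)$ be read as an estimate of a possibly non-zero $d(F,G)$, and bounded its error on the scale $N^{-1/2}$.
Part of this error is systematic, and does not diminish when the experiment is repeated or when many distances are averaged.
We ask how much of that part can be removed, with no assumption on $F$ and $G$.
We find that the least worst-case bias of any estimator is of order $N^{-1}$, and we find its order under every constraint on the variance [Propositions 1 and 2a].
This gives the optimal rates for estimating the mean and the distribution of a large collection of KS-distances [Proposition 2b].
Finally we replace half-lines by any Vapnik-Chervonenkis (VC) class, and the distance by any functional that is Lipschitz with respect to it.
In this generality the least bias is governed by combinatorial discrepancy [Proposition 3].

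\section{Bias of the empirical distance}
The inequality of \cite{DKW56}, with the constant of \cite{M90}, is known as the DKWM inequality.
Combining it with the triangle inequality, \cite{UP24} obtained
\begin{align}\label{UP}
\Prob\left[\sqrt{n}\,|d(F_n,G)-d(F,G)|>z\right]\ \leq\ 2e^{-2z^2},
\end{align}
together with two sample versions.
[For two samples with $F=G$, see also \cite{WD12}.]
Integration of these bounds, and Jensen's inequality, give
\begin{align}
0\ \leq\ \E\,d(F_n,G_m)-d(F,G)\ \leq\ CN^{-1/2},
\end{align}
and the upper bound has the correct order when $F=G$ is continuous.
No fixed correction improves this order, because the limiting law of the error depends on the set where $|F-G|$ is maximal \citep{R73}.
General results of \cite{DS89} and \cite{HP12} warn that for non-differentiable functionals, bias can be driven to zero only at the cost of a diverging variance.

Quantitative results are known for functionals built from low-dimensional parameters.
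The expectation of a statistic of $n$ coin tosses is a polynomial of degree $n$ in the success probability, so the least bias is an error of best polynomial approximation.
By a theorem of \cite{B14}, there is a $c_0>0$ such that
\begin{align}\label{bernstein}
\max_{|t|\leq a}\big||t|-Q(t)\big|\ \geq\ c_0\,a/J
\end{align}
for all $a>0$, $J\geq1$, and polynomials $Q$ of degree at most $J$.
Polynomial approximation underlies the optimal estimators of $L_1$ norms and distances of \cite{LNS99}, \cite{CL11}, and \cite{JHW18}.
It also underlies the work of \cite{TKV17} and \cite{VKVK19}, who recover the distribution of the success probabilities of $r$ coins, each tossed $n$ times, at the rates $n^{-1}$ and $(n\log r)^{-1/2}$ in suitable ranges of $r$.

The KS-distance is a supremum over infinitely many dependent differences of probabilities, and is not a sum of low-dimensional terms.
We know of no earlier estimator of it whose worst-case bias is $o(N^{-1/2})$.

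\section{Reduction of the bias to order $N^{-1}$}
The results of this section are expressed through the function
\begin{align}
\beta(\Gamma):=\frac{1}{\sqrt{N\log\Gamma}}+\frac1N,\qquad 2\leq\Gamma\leq\infty.
\end{align}
Proposition 1 is a lower bound.
It uses only a coin tossing problem contained in ours, and follows the standard polynomial argument.

\begin{propone}
Suppose that an estimator $\hat d$ has a finite mean, and variance at most $\Gamma^2/N$, for all continuous $F$ and $G$. Then for some continuous $F$ and $G$,
\begin{align}
|\E\hat d-d(F,G)|\ \geq\ c\,\beta(\Gamma).
\end{align}
In particular [$\Gamma=\infty$], every estimator has worst-case bias at least $c/N$.
\end{propone}
\begin{proof}
By symmetry take $n\leq m$, so that $N\leq n\leq2N$.
Let $G$ be uniform on $[-1,1]$. (A known $G$ is brought to this form by a monotone transformation.)
For $|t|\leq1$ let $F^{(t)}$ have density $(1+t\sgn x)/2$ on $[-1,1]$, so that $d(F^{(t)},G)=|t|/2$.
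The likelihood ratio with respect to $t=0$ is
\begin{align}\label{likelihood}
\prod_{i=1}^n(1+t\sgn X_i)=\sum_{j=0}^nt^jS_j,
\end{align}
where the $S_j$ are orthogonal under $t=0$, with $S_0=1$ and $\E_0S_j^2=\binom nj$.
Thus $\E_t\hat d$ is a polynomial of degree at most $n$, and by Eq.~\eqref{bernstein} the worst-case bias is at least $c_0/(2n)$.

Now let $\Gamma<\infty$ and $J:=\lceil C\log\Gamma\rceil$, with $C$ large.
If $J>n$ the bound just found suffices.
Otherwise set $a:=\sqrt{J/(e^3n)}$, for which
\begin{align}\label{tail}
\binom nj a^{2j}\ \leq\ \left(\frac{ena^2}{j}\right)^j\ \leq\ e^{-2j}\qquad\text{for } j>J.
\end{align}
For $j\geq1$, the coefficient $\E_0[\hat dS_j]$ of $t^j$ has modulus at most $\Gamma N^{-1/2}\binom nj^{1/2}$.
So on $[-a,a]$ the terms of degree above $J$ contribute at most $\Gamma N^{-1/2}e^{-J}$.
By Eq.~\eqref{bernstein} the worst-case bias is at least $c_0a/(2J)-\Gamma N^{-1/2}e^{-J}$, which is at least $c(NJ)^{-1/2}$ by the choice of $J$.
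\end{proof}

Propositions 2a and 2b show that the full non-parametric problem is, up to constants, no harder than this coin tossing problem.

\begin{proptwoa}
For all sample sizes and every $\Gamma\geq2$, there is an estimator $\hat d$ such that for all $F$, $G$, and $z>0$,
\begin{align}\label{main}
|\E\hat d-d(F,G)|\ \leq\ C\beta(\Gamma)
\qquad\text{and}\qquad
\Prob\left[\sqrt N\,|\hat d-\E\hat d|>\Gamma z\right]\ \leq\ 2e^{-2z^2}.
\end{align}
The same holds, with the same $C$, when $d(F,G)$ is replaced by
\begin{align}\label{theta}
\theta:=\sup_{x\in\mathbb{Q}}\psi\big(x,F(x),G(x)\big),
\end{align}
where $\psi:\mathbb{Q}\times\R^2\to[0,1]$ is any function with $|\psi(x,u,v)-\psi(x,u',v')|\leq|u-u'|+|v-v'|$.
\end{proptwoa}

\begin{proptwob}
Suppose that independent samples of sizes $n$ and $m$ are taken from each of $r$ arbitrary pairs of distributions, with KS-distances $d_1,\dots,d_r$.
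Let $\bar d:=\frac1r\sum_id_i$ and $H(y):=\frac1r\sum_iI(d_i\leq y)$. Then
\begin{align}\label{population}
c\,\beta(r+1)\ \leq\ \inf_{\hat d}\,\sup\,\E|\hat d-\bar d|\ \leq\ C\beta(r+1),
\end{align}
where the supremum is over the $r$ pairs.
If $r\geq N$, the same bounds hold for the minimax Wasserstein risk $\inf_{\hat H}\sup\E\int_0^1|\hat H(y)-H(y)|\dd y$.
\end{proptwob}

The DKWM type inequality in Eq.~\eqref{main} bounds the variance by $\Gamma^2/N$, so Propositions 1 and 2a match for every $\Gamma$.
The choice $\Gamma=2e^N$ gives bias $C/N$.
The KS-distance is the case $\psi=\min(1,|u-v|)$ of Eq.~\eqref{theta}, which also covers one-sided distances and the best score of a threshold classifier under a Lipschitz criterion.

The estimator is a linear combination of KS-statistics of randomly weighted subsamples, extrapolated to infinite sample size.
Extrapolation of this kind is familiar from the generalised jackknife \citep{SGO71} and from simulation-extrapolation \citep{CS94}, and our weights are the exponential weights of the Bayesian bootstrap \citep{Ru81}.
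The new point is that, with these weights, the law of the statistic continues analytically to complex sample sizes, with bounds that depend neither on $F$ and $G$ nor on the number of thresholds.
The weighted $L^2$ estimate and the maximum principle used to show this are borrowed from the theory of heat kernels \citep{D89}.

\begin{notation}
Imagine for now that both samples are unlimited.
For $s>0$, let $\nu$ and $\nu'$ be Poisson with mean $1/s$, let $\xi_i$ and $\xi_i'$ be standard exponential, and let $Z$ and $Z'$ be standard normal, all independent of each other and of the data. Define
\begin{align}
F^s(x):=\sqrt s\,Z+s\sum_{i\leq\nu}\xi_iI(X_i\leq x),\qquad
G^s(x):=\sqrt s\,Z'+s\sum_{i\leq\nu'}\xi_i'I(Y_i\leq x),
\end{align}
and let $\theta^s$ be given by Eq.~\eqref{theta} with $F^s,G^s$ in place of $F,G$.
We set
\begin{align}
D_y(s):=\Prob[\theta^s\leq y]-I(\theta\leq y).
\end{align}
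For complex $s$ with $\re s>0$, we write $\kappa=\kappa(s):=|s|/\re s$.
\end{notation}

\begin{lemma}\label{tube}
Fix $x_1<\dots<x_q$ and Borel sets $B_1,\dots,B_q\subseteq\R^2$, and let $W_i:=(F^s(x_i)-F(x_i),\,G^s(x_i)-G(x_i))$.
Then $\Pi(s):=\Prob[W_i\in B_i\text{ for all }i]$ extends analytically to $\re s>0$, and
\begin{align}
|\Pi(s)|\ \leq\ C\kappa^{3/2}\qquad\text{for }|s|\leq1.
\end{align}
\end{lemma}
\begin{proof}
Put $x_0:=-\infty$ and $W_0:=\sqrt s(Z,Z')$, which has density $f_0(u):=(2\pi s)^{-1}e^{-|u|^2/(2s)}$.
Let $\mu_{i1}$ and $\mu_{i2}$ be the masses that $F$ and $G$ give to $(x_{i-1},x_i]$.
Since $\nu$ and $\nu'$ are Poisson, the increments $W_i-W_{i-1}$ are independent and have independent coordinates.
A coordinate with mass $\mu$ has the law
\begin{align}\label{increment}
\delta_{-\mu}*e^{-\mu/s}\sum_{j\geq0}\frac{(\mu/s)^j}{j!}\rho_s^{*j},\qquad
\rho_s(\mathrm{d}u):=s^{-1}e^{-u/s}I(u>0)\dd u.
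\end{align}
Writing $\pi_i$ for the law of the $i$th increment, we have $\Pi(s)=\int f_q$, where $f_i(u):=I(u\in B_i)\,(\pi_i*f_{i-1})(u)$.
For $\re s>0$, the function $f_0$ is analytic in $s$ with values in $L^1$, and Eq.~\eqref{increment} defines a complex measure that is analytic in the total variation norm.
This provides the extension.

Let $b$ be complex, and suppose that $\lambda:=\re b$ satisfies $|\lambda|\leq\frac12\re(1/s)$.
The integral of $e^{bu}$ against the measure \eqref{increment} converges absolutely, and equals $e^{\mu(a-b)}$ with $a:=b/(1-sb)$.
From $b=a/(1+sa)$ we find $\lambda|1+sa|^2=\re a+|a|^2\re s$.
As $|\lambda||s|^2\leq\frac12\re s$, it follows that
\begin{align}\label{symbol}
\re(a-b)=2\lambda\re(sa)+\left(\lambda|s|^2-\re s\right)|a|^2
\ \leq\ 2|\lambda||s||a|-\tfrac12|a|^2\re s\ \leq\ 2\kappa|s|\lambda^2.
\end{align}
Apply this with real part $\lambda$ in coordinate $j$, and with real part zero in the other coordinate.
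By Plancherel's theorem, convolution with $\pi_i$ increases the norm $\|e^{\lambda u_j}f\|_2$ by a factor of at most $\exp(2\kappa|s|\lambda^2\mu_{ij})$.
Multiplication by an indicator does not increase this norm, and $\sum_i\mu_{ij}\leq1$.

For $|s|\leq1$ we may use both $\lambda:=1/(2\kappa\sqrt{|s|})$ and its negative.
Since $|f_0(u)|^2=(2\pi|s|)^{-2}e^{-|u|^2/(\kappa|s|)}$,
\begin{align}
\|e^{\pm\lambda u_j}f_q\|_2^2\ \leq\ e\,\|e^{\pm\lambda u_j}f_0\|_2^2\ \leq\ C\kappa/|s|,\qquad j=1,2.
\end{align}
Adding these four bounds gives $\|e^{\lambda|u|_\infty}f_q\|_2^2\leq C\kappa/|s|$.
Finally $\int e^{-2\lambda|u|_\infty}\dd u=8\kappa^2|s|$, and the Cauchy-Schwarz inequality gives $\int|f_q|\leq C\kappa^{3/2}$.
\end{proof}

\begin{lemma}\label{complex}
Restrict the suprema defining $\theta$ and $\theta^s$ to $x_1<\dots<x_q$.
Then $D_y(s)$ extends analytically to $\re s>0$, and
\begin{align}\label{complexbound}
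\int_\R|D_y(s)|\dd y\ \leq\ C\kappa^{5/2}|s|^{1/2}\qquad\text{for }|s|\leq1/e.
\end{align}
\end{lemma}
\begin{proof}
The event $\theta^s\leq y$ has the form treated in Lemma \ref{tube}.
So $D_y$ is analytic, and $|D_y(s)|\leq C\kappa^{3/2}$ for $|s|\leq1$.
For real $s\in(0,1]$, each coordinate of $W_i$ is a martingale.
With $\lambda=\pm1/(2\sqrt s)$, Eq.~\eqref{symbol} bounds its exponential moment by $\exp(s\lambda^2/2+2s\lambda^2)\leq2$.
As $|\theta^s-\theta|\leq2\max_i|W_i|_\infty$, Doob's inequality gives
\begin{align}\label{realbound}
|D_y(s)|\ \leq\ \Prob\big[|\theta^s-\theta|\geq|y-\theta|\big]\ \leq\ 8e^{-|y-\theta|/(4\sqrt s)}.
\end{align}

We carry this decay off the real axis.
Let $s=\sigma e^{i\varphi_0}$ with $\sigma\leq1/e$, where by conjugation we may take $\varphi_0\geq0$.
Set $\varphi_1:=(\varphi_0+\pi/2)/2$, so that both $\cos\varphi_1$ and $\varphi_1-\varphi_0$ are at least $1/(2\kappa)$.
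On the rectangle $|t|\leq1$, $0\leq\varphi\leq\varphi_1$, we therefore have $|D_y(\sigma e^{t+i\varphi})|\leq B:=C\kappa^{3/2}$, and we may take $B\geq8$.
The harmonic function
\begin{align}
v(t,\varphi):=\cos\left(\frac{\pi t}{2}\right)\frac{\sinh[\pi(\varphi_1-\varphi)/2]}{\sinh(\pi\varphi_1/2)}
\end{align}
is at most 1 on the side $\varphi=0$, and vanishes on the other three sides.
By Eq.~\eqref{realbound}, the subharmonic function
\begin{align}
\log\frac{|D_y(\sigma e^{t+i\varphi})|}{B}+\frac{|y-\theta|}{7\sqrt\sigma}\,v(t,\varphi)
\end{align}
is non-positive on the boundary, and hence on the whole rectangle.
Since $v(0,\varphi_0)\geq c/\kappa$, we obtain $|D_y(s)|\leq B\exp[-c|y-\theta|/(\kappa\sqrt\sigma)]$.
Integration over $y$ gives Eq.~\eqref{complexbound}.
\end{proof}

\begin{lemma}\label{extrapolation}
There is an absolute constant $C_1>1$ with the following property.
For each integer $L\geq0$ there are finitely many nodes $t_l\in[1,1.1]$ and real weights $w_l$, with $\sum_lw_l=1$ and $\sum_l|w_l|\leq C_1^L$, such that
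\begin{align}
\Big|\sum_lw_lD(t_l)\Big|\ \leq\ \frac{C}{\sqrt{L+1}}
\end{align}
whenever $D$ is analytic in $|t-1|<1$ and satisfies $|D(t)|\leq\kappa(t)^{5/2}|t|^{1/2}$ there.
\end{lemma}
\begin{proof}
For $L=0$ use the single node 1.
For $L\geq1$ set $\Psi(z):=D(1-z)$, so that $|\Psi(z)|\leq|1-z|^3(1-|z|)^{-5/2}$.
Let $k(\varphi)$ be the probability density on $[-\pi,\pi]$ proportional to $[\sin(L\varphi/2)/\sin(\varphi/2)]^6$.
This Jackson kernel is an even trigonometric polynomial of degree less than $3L$, and $k(\varphi)\leq CL(1+L|\varphi|)^{-6}$.
For $f$ analytic in the unit disc, define
\begin{align}
\Lambda f:=\int_{-\pi}^{\pi}f\left[\left(1-\tfrac1{2L}\right)e^{i\varphi}\right]k(\varphi)\dd\varphi.
\end{align}
On this circle $|\Psi|\leq(2L)^{-1/2}(1+2L|\varphi|)^3$, and so $|\Lambda\Psi|\leq CL^{-1/2}$.
Moreover $\Lambda z^j$ lies in $[-1,1]$, and vanishes for $j\geq3L$.
Cauchy's estimates then give
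\begin{align}\label{cauchy}
|\Lambda f|\ \leq\ 10^{3L}\max_{|z|=1/10}|f(z)|.
\end{align}

Let $M:=11L$ and $z_l:=-l/(10M)$ for $0\leq l\leq M$.
Let $p_l$ be the Lagrange basis polynomials for these points, and set $t_l:=1-z_l$ and $w_l:=\Lambda p_l$.
Then $\sum_lw_l=\Lambda1=1$.
On $|z|=1/10$ we have $|z-z_l|\leq1/5$, so that
\begin{align}
\sum_l|p_l(z)|\ \leq\ \sum_l\frac{(2M)^M}{l!\,(M-l)!}\ \leq\ (4e)^M,
\end{align}
and Eq.~\eqref{cauchy} gives $\sum_l|w_l|\leq C_1^L$.
Next, $\sum_lw_lD(t_l)=\Lambda Q$, where $Q$ interpolates $\Psi$ at the $z_l$.
On the contour $|\zeta|=1/2$ we have $|\Psi(\zeta)|\leq C$ and $|\zeta-z_l|\geq2/5$.
Hermite's remainder formula therefore gives $|\Psi-Q|\leq C2^{-M}$ on $|z|=1/10$.
By Eq.~\eqref{cauchy}, $|\Lambda Q-\Lambda\Psi|\leq C\,10^{3L}2^{-11L}\leq C2^{-L}$.
\end{proof}

\begin{proof}[Proof of Proposition 2a]
If $N<44$ the estimator 0 will do, so assume that $N\geq44$.
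Take the nodes and weights of Lemma \ref{extrapolation} with
\begin{align}
L:=\left\lfloor\frac{\min(\log\Gamma,\,N/2)}{\log C_1}\right\rfloor,\qquad\text{so that}\qquad\sum_l|w_l|\leq\min\left(\Gamma,e^{N/2}\right),
\end{align}
and put $s_l:=8t_l/N$.
First restrict the suprema to a finite set, and let $\epsilon(y)$ be the sign of $\sum_lw_lD_y(s_l)$.
Since $16/N\leq1/e$, Lemma \ref{complex} allows us to apply Lemma \ref{extrapolation} to $D(t)=c\sqrt N\int_0^1\epsilon(y)D_y(8t/N)\dd y$. This gives
\begin{align}\label{ideal}
\int_0^1\Big|\sum_lw_lD_y(s_l)\Big|\dd y\ \leq\ \frac{C}{\sqrt{N(L+1)}}.
\end{align}
Let the finite set increase to $\mathbb{Q}$.
By dominated convergence, Eq.~\eqref{ideal} holds for the unrestricted suprema.

We now return to finite samples.
If $\nu\leq n$ and $\nu'\leq m$, let $\tilde\theta^s$ be computed in the same way as $\theta^s$, from $\nu$ of the $X_i$ and $\nu'$ of the $Y_i$ chosen uniformly without replacement.
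Otherwise let $\tilde\theta^s:=0$.
For $s=s_l$ the Poisson means are at most $N/8$, so the second case has probability at most $(e/8)^n+(e/8)^m\leq2e^{-N}$.
Define
\begin{align}\label{estimator}
\hat\theta:=\sum_lw_l\,\E\big[\tilde\theta^{s_l}\,\big|\,\text{data}\big],\qquad
\hat h(y):=\sum_lw_l\,\Prob\big[\tilde\theta^{s_l}\leq y\,\big|\,\text{data}\big].
\end{align}
Since $\hat\theta=\int_0^1(1-\hat h)$, Eq.~\eqref{ideal} yields
\begin{align}\label{biasbound}
|\E\hat\theta-\theta|\ \leq\ \int_0^1\big|\E\hat h(y)-I(\theta\leq y)\big|\dd y\ \leq\ \frac{C}{\sqrt{N(L+1)}}+2e^{-N/2}\ \leq\ C\beta(\Gamma).
\end{align}

Changing $X_i$ alters $\tilde\theta^s$ by no more than the weight that $X_i$ receives in $F^s$, and the mean of this weight is at most $s\,\E\nu/n=1/n$.
So $\hat\theta$ changes by at most $\Gamma/n$.
Likewise it changes by at most $\Gamma/m$ when one $Y_i$ is changed.
The squares of these $n+m$ bounds sum to $\Gamma^2/N$, and the bounded differences inequality \citep{McD89} gives the second part of Eq.~\eqref{main}.
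(When $G$ is known, the $Y_i$ are simulated and averaged out along with the other auxiliary variables.)
\end{proof}

\begin{proof}[Proof of Proposition 2b]
For the upper bounds take $\Gamma=2r^{1/8}$, and average the estimators \eqref{estimator} over the $r$ pairs.
In both problems Eq.~\eqref{biasbound} bounds the bias by $C\beta(r+1)$.
The average of the $\hat\theta$ has standard deviation at most $\Gamma/\sqrt{rN}\leq C\beta(r+1)$.
For $\hat h$, note that the mean square of $\Prob[\tilde\theta^{s_l}\leq y\,|\,\text{data}]-I(\theta\leq y)$ is at most $|D_y(s_l)|+2e^{-N}$.
Eq.~\eqref{realbound} passes to unrestricted suprema, and gives $\int_0^1\mathrm{Var}\,\hat h(y)\dd y\leq C\Gamma^2N^{-1/2}$.
So the average $\hat H$ satisfies
\begin{align}
\E\int_0^1|\hat H-\E\hat H|\dd y\ \leq\ C\Gamma r^{-1/2}N^{-1/4}\ \leq\ Cr^{-1/8}N^{-1/2}\ \leq\ C\beta(r+1)\qquad\text{for }r\geq N.
\end{align}

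As $\bar d=\int_0^1(1-H)$, it remains to prove the lower bound in Eq.~\eqref{population}.
We use pairs $(F^{(t_i)},G)$ from the proof of Proposition 1, with $J:=\min(n,\lceil\log r\rceil+3)$ and $a:=\sqrt{J/(e^3n)}$.
By Eq.~\eqref{bernstein} and the Hahn-Banach theorem, there are two priors on $[-a,a]$ whose first $J$ moments agree, and whose means of $|t|/2$ differ by some $\delta\geq c_0a/J\geq c\beta(r+1)$.
Draw the $t_i$ independently from one prior or from the other.
By Eqs.~\eqref{likelihood} and \eqref{tail}, the two laws of the data from a single pair are within $e^{-J}$ in total variation, and they coincide if $J=n$.
The two laws of all the data are therefore within $e^{-3}$.

Under either prior $\bar d$ has standard deviation at most $a/\sqrt r$, which is below $\delta/20$ once $r$ exceeds an absolute constant.
An estimator with risk below $\delta/40$ would then, by the inequalities of Chebyshev and Markov, identify either prior with probability at least $0.86$.
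This contradicts the total variation bound.
For bounded $r$, compare instead $t_1=\dots=t_r=0$ with $t_1=\dots=t_r=1/(2\sqrt{rn})$.
The $\chi^2$ divergence is at most $e^{1/4}-1$, and so the risk is at least $c/\sqrt N$.
\end{proof}

\section{Least bias for other classes of sets}
Multivariate KS-distances replace half-lines by orthants, half-spaces, or other families of sets.
Lemma \ref{tube} depends on the ordering of the line, so a different argument is needed.
It will use only the Lipschitz property behind Eq.~\eqref{UP}.

\begin{notation}
Let $\cA$ be a countable class of measurable sets, at least one of which is neither empty nor the whole space.
Suppose that its VC dimension is at most $V$, where $V\geq1$, and put $\ell:=V\log(n+2)$.
For probability measures $P$ and $Q$, let $d_\cA(P,Q):=\sup_{A\in\cA}|P(A)-Q(A)|$ and $Pg:=\int g\dd P$.
A functional $T$ is called Lipschitz if $|T(P)-T(Q)|\leq d_\cA(P,Q)$.
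The least bias that can be guaranteed for such functionals is
\begin{align}
b_n(\cA):=\sup_{T\text{ Lipschitz}}\ \inf_{\hat T}\ \sup_P\ \big|\E\hat T(X_1,\dots,X_n)-T(P)\big|,
\end{align}
where the $X_i$ are independent with law $P$.
The discrepancy of $\cA$ and its determinant bound are
\begin{align}
\disc_n:=\max\ \min_{\epsilon_i=\pm1}\ \sup_{A\in\cA}\Big|\sum_{i\leq j}\epsilon_iI(x_i\in A)\Big|,\qquad
\Delta_n:=\max\Big|\det\big[I(x_i\in A_k)\big]_{k,i\leq j}\Big|^{1/j}.
\end{align}
The maxima run over $j\leq n$, distinct points $x_1,\dots,x_j$, and (in the second case) sets $A_1,\dots,A_j\in\cA$.
Note that $1\leq\Delta_n\leq\sqrt n$, by Hadamard's inequality.
\end{notation}

By Sauer's lemma, $\cA$ has at most $(n+1)^V\leq e^\ell$ traces on $n$ points.
The theorems of \cite{LSV86} and \cite{Ma13} then give, respectively, the two inequalities
\begin{align}\label{detdisc}
\Delta_n/2\ \leq\ \disc_n\ \leq\ C\ell^{3/2}\Delta_n.
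\end{align}

\begin{propthree}
For every such class $\cA$ and every $n$,
\begin{align}\label{general}
c\,\frac{\Delta_n}{n}\ \leq\ b_n(\cA)\ \leq\ C\ell^{5/2}\,\frac{\Delta_n}{n},
\qquad\text{and hence}\qquad
c\,\ell^{-3/2}\,\frac{\disc_n}{n}\ \leq\ b_n(\cA)\ \leq\ C\ell^{5/2}\,\frac{\disc_n}{n}.
\end{align}
The lower bounds already hold for a functional $T(P)=\min_{Q\in\mathcal{Q}}d_\cA(P,Q)$ with $\mathcal{Q}$ finite.
The upper bounds also hold for the two sample estimation of $d_\cA(P,Q)$, with $n$ the smaller sample size.
\end{propthree}

The usual symmetrisation bound for the plug-in estimator involves the sums in $\disc_n$ with random signs.
Proposition 3 says that the best estimator has the bias that corresponds to the best signs.

In $\R^p$ with $p\geq2$, orthants have $\disc_n=O[(\log n)^{p-1/2}]$ \citep{N17}, and half-spaces have $\disc_n$ of exact order $n^{1/2-1/(2p)}$ \citep{A90,Ma95}.
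Every class of VC dimension $V\geq2$ has $\disc_n=O(n^{1/2-1/(2V)})$ \citep{Ma95}.
Taking orthants and half-spaces with rational parameters changes neither the distance nor the discrepancy, and so we have the following.

\begin{corollary}
For fixed $p\geq2$, the KS-distance between distribution functions on $\R^p$, and every functional that is Lipschitz with respect to it, can be estimated with worst-case bias $O[(\log n)^{p+2}/n]$.
For half-spaces in $\R^p$, $b_n$ equals $n^{-1/2-1/(2p)}$ up to logarithmic factors.
For every class of fixed VC dimension $V\geq2$, $b_n=O[n^{-1/2-1/(2V)}(\log n)^{5/2}]$.
\end{corollary}

The upper bound rests on two lemmas.
The first is a greedy variant of the decompositions by which \cite{NTZ13} related discrepancy to differential privacy.

\begin{lemma}\label{factor}
Let $\mathcal{R}\subseteq\cA$ be finite and non-empty, and let $\eta:=1+\log n$.
We may write $I(x\in A)=a_A\cdot h(x)+g_A(x)$ for $A\in\mathcal{R}$, where $a_A,h(x)\in\R^n$, in such a way that for every $x$,
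\begin{align}
\frac1{|\mathcal{R}|}\sum_A|a_A|^2\leq\eta,\qquad
|h(x)|^2\leq e\eta\Delta_n^2,\qquad
\frac1{|\mathcal{R}|}\sum_Ag_A(x)^2\leq\frac{e\Delta_n^2}{n}.
\end{align}
\end{lemma}
\begin{proof}
Give $\R^{\mathcal{R}}$ the inner product $\langle u,v\rangle:=|\mathcal{R}|^{-1}\sum_Au(A)v(A)$, and consider the finitely many vectors $v_x(A):=I(x\in A)$.
For $j=1,\dots,n$ choose one of them at maximal distance $\delta_j$ from the span of those chosen before.
Let $e_1,\dots,e_n$ be the resulting Gram-Schmidt vectors, with $e_j:=0$ if $\delta_j=0$.
The $\delta_j$ are non-increasing, and $\delta_1^2\cdots\delta_j^2$ is a Gram determinant.
By the Cauchy-Binet formula,
\begin{align}
\delta_j^{2j}\ \leq\ |\mathcal{R}|^{-j}\binom{|\mathcal{R}|}{j}\Delta_n^{2j}\ \leq\ \frac{\Delta_n^{2j}}{j!},\qquad\text{so that}\qquad\delta_j^2\leq\frac{e\Delta_n^2}{j}.
\end{align}
Let $a_A$ have coordinates $e_j(A)/\sqrt j$, and let $h(x)$ have coordinates $\sqrt j\,\langle v_x,e_j\rangle$.
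The first bound follows from $\sum_{j\leq n}1/j\leq\eta$.
The second follows from $|h(x)|^2=\sum_{j\leq n}\sum_{i=j}^n\langle v_x,e_i\rangle^2\leq\sum_{j\leq n}\delta_j^2$.
The third holds because $v_x$ is within $\delta_n$ of the span of the $e_j$.
\end{proof}

The second lemma says that any bounded function of a vector of means becomes estimable after Gaussian smoothing on a scale close to $1/n$, whatever the dimension.
It is modelled on the quantum mean estimator of \cite{CHJ22}, and on the observation of \cite{BBCMW01} that the output probabilities of quantum query algorithms are polynomials.
The estimator itself is an ordinary statistic.

\begin{lemma}\label{smooth}
Let $n\geq2$, let $h$ be a measurable map into $\R^k$ with $|h|\leq R$, and let $\Phi:\R^k\to[0,1]$ be measurable.
Put $\tau:=50R\sqrt{\log n}/n$, and let $Z$ be standard normal in $\R^k$.
There is a statistic of $X_1,\dots,X_n$, bounded by $e^n$, whose expectation is within $C/n$ of $\E\Phi(Ph+\tau Z)$ for every $P$.
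\end{lemma}
\begin{proof}
Let $\gamma$ be the centred normal density on $\R^k$ whose covariance is $1/(4\tau^2)$ times the identity, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$.
Denote by $Uu$ the unitary Fourier transform of $u\sqrt\gamma$.
By Plancherel's theorem, the form
\begin{align}
\mathcal{B}(u,v):=\int\Phi(z)\,Uu(z)\,\overline{Uv(z)}\dd z
\end{align}
satisfies $|\mathcal{B}(u,v)|\leq\|u\|\|v\|$.
For $u_0(\omega):=e^{i\omega\cdot Ph}$, the function $|Uu_0|^2$ is the density of $Ph+\tau Z$.
The quantity to be estimated is thus $\mathcal{B}(u_0,u_0)$.

Let $K:=\lfloor n/2\rfloor$.
Let $\chi_\omega(x)$ equal $\omega\cdot h(x)$ when this has modulus at most $K/e^2$, and zero otherwise. Define
\begin{align}
\hat u(\omega):=\sum_{j=0}^K\frac{i^j}{j!}\,\chi_\omega(X_1)\cdots\chi_\omega(X_j),
\end{align}
and define $\hat v$ in the same way from $K$ further observations.
Our statistic is $\re\mathcal{B}(\hat u,\hat v)$.
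It is bounded by $\exp(2K/e^2)$.
Its expectation is $\mathcal{B}(u_1,u_1)$, where $u_1:=\E\hat u$ is the Taylor polynomial of degree $K$ of $\exp(iP\chi_\omega)$.
Since $|P\chi_\omega|\leq K/e^2$,
\begin{align}
|u_1(\omega)-u_0(\omega)|\ \leq\ e^{-K}+P|\chi_\omega-\omega\cdot h|.
\end{align}
Under $\gamma$, the variable $\omega\cdot h(x)$ is normal with standard deviation at most $n/(100\sqrt{\log n})$, and the level $K/e^2$ is at least $4\sqrt{\log n}$ standard deviations.
Hence $\|\chi_\omega(x)-\omega\cdot h(x)\|\leq C/n$ for each $x$.
Minkowski's inequality gives $\|u_1-u_0\|\leq C/n$, and so $|\mathcal{B}(u_1,u_1)-\mathcal{B}(u_0,u_0)|\leq C/n$.
\end{proof}

\begin{proof}[Proof of Proposition 3]
In view of Eq.~\eqref{detdisc}, we need only the bounds in terms of $\Delta:=\Delta_n$.
We begin with the upper bound.
After subtraction of a constant, $T$ takes values in $[0,1]$.
We may assume that $n\geq6\ell$, as otherwise a constant estimator suffices.
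Since $\Delta$ and $\ell$ are non-decreasing in $n$, we may also allow ourselves $4n$ observations, which we divide into four blocks of $n$.

\emph{The first block reduces $\cA$ to a finite class.}
Fix an enumeration of $\cA$, and let $A^*$ be the first set having the same trace on this block as $A$.
The class $\mathcal{N}$ of all the $A^*$ has at most $e^\ell$ members.
For $\varepsilon\geq8/n$, the $\varepsilon$-net theorem \citep{BEHW89}, applied to symmetric differences, states that
\begin{align}
\Prob\Big[\sup_AP(A\triangle A^*)>\varepsilon\Big]\ \leq\ 2(2n+1)^{2V}2^{-n\varepsilon/2}.
\end{align}
Hence $\E\sup_AP(A\triangle A^*)\leq C\ell/n$.
For $y\in\R^{\mathcal{N}}$ define
\begin{align}
f(y):=\min\Big\{1,\ \inf_Q\Big[T(Q)+\sup_{A\in\cA}|Q(A)-y_{A^*}|\Big]\Big\}.
\end{align}
This is a continuous function with values in $[0,1]$.
As $T$ is Lipschitz,
\begin{align}\label{extension}
|f(y)-T(P)|\ \leq\ \max_{A\in\mathcal{N}}|y_A-P(A)|+\sup_{A\in\cA}P(A\triangle A^*).
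\end{align}

\emph{The second block selects a decomposition of each $A\in\mathcal{N}$.}
Divide it into $q:=\lfloor\log_2|\mathcal{N}|\rfloor+1\leq3\ell$ batches, each of size $n':=\lfloor n/q\rfloor\geq n/(6\ell)$.
Start with $\mathcal{R}=\mathcal{N}$.
In each round, apply Lemma \ref{factor} to $\mathcal{R}$ and take a new batch.
Accept the decomposition of $A$, and remove $A$ from $\mathcal{R}$, if $|a_A|^2\leq4\eta$ and the batch average of $g_A^2$ is at most $4e\Delta^2/n$.
By Markov's inequality at least half of $\mathcal{R}$ is removed, so every set is accepted within $q$ rounds.

Whenever $|a_A|^2\leq4\eta$, we have $|g_A|\leq B:=C\Delta\ell$.
If also $Pg_A^2\geq8e\Delta^2/n+16B^2\ell/n'$, then acceptance requires the batch average to be at most half of its mean.
By the Chernoff bound this has conditional probability at most $\exp[-n'Pg_A^2/(8B^2)]\leq e^{-2\ell}$.
There are at most $2e^\ell$ trials in all.
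So outside an event of probability $2/n$, every accepted decomposition has $Pg_A^2\leq C\Delta^2\ell^4/n$.
Concatenate the maps $h$ from all the rounds, and pad each accepted $a_A$ with zeros.
Whether or not the exceptional event occurs, we then have
\begin{align}
I(x\in A)=a_A\cdot h(x)+g_A(x),\qquad|a_A|\leq C\sqrt\ell,\qquad|h(x)|\leq R:=C\Delta\ell
\end{align}
for all $A\in\mathcal{N}$ and all $x$.

\emph{The third block estimates the remainders.}
Let $P_n$ be its empirical measure.
Outside the exceptional event, Bernstein's inequality and a union bound give, conditionally on the first two blocks,
\begin{align}\label{remainders}
\E\max_{A\in\mathcal{N}}|P_ng_A-Pg_A|\ \leq\ C\sqrt{\frac{\Delta^2\ell^4}{n}\cdot\frac{\ell}{n}}+\frac{CB\ell}{n}\ \leq\ \frac{C\Delta\ell^{5/2}}{n}.
\end{align}

\emph{The fourth block gives the estimator.}
It is the statistic of Lemma \ref{smooth} for $\Phi(z):=f[(a_A\cdot z+P_ng_A)_{A\in\mathcal{N}}]$.
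(The earlier choices have only countably many outcomes, so this is a bounded measurable statistic.)
Its expectation is within $C/n$ of $\E f(y)$, where
\begin{align}
y_A:=P(A)+\tau\,a_A\cdot Z+(P_ng_A-Pg_A).
\end{align}
Here $\tau\leq C\Delta\ell^{3/2}/n$ and $\E\max_A|a_A\cdot Z|\leq C\ell$.
As $f$ and $T$ lie in $[0,1]$, the exceptional event contributes at most $2/n$ to $\E|f(y)-T(P)|$.
Eqs.~\eqref{extension} and \eqref{remainders} now bound the bias by $C\Delta\ell^{5/2}/n$.

For two samples, take two disjoint copies of the space, and the class of all copies $A'$ and $A''$ of sets $A\in\cA$.
Its VC dimension is at most $V+1$.
Its incidence matrices are block diagonal, so $\Delta_n$ is unchanged.
From the data we can simulate $\min(n,m)$ observations from the equal mixture $S$ of $P$ on the first copy and $Q$ on the second.
Then $d_\cA(P,Q)=2\sup_A|S(A')-S(A'')|$, which is four times a Lipschitz functional of $S$.

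We turn to the lower bound.
For distributions on $j$ given points, $\E\hat T$ is a polynomial of degree at most $n$ in the probabilities, and so lies in a space of dimension $\binom{n+j-1}{j-1}$.
Suppose that more than this number of such distributions have pairwise $d_\cA$-distances of at least $\varepsilon$.
Then a non-zero signed measure on them annihilates that space.
We may scale it to be $\mu_+-\mu_-$, where $\mu_\pm$ are probability measures with disjoint supports.
Let $\mathcal{Q}$ be the support of $\mu_-$, and let $T$ be the distance to $\mathcal{Q}$.
Then $\int(T-\E\hat T)\dd(\mu_+-\mu_-)\geq\varepsilon$, so every estimator has worst-case bias at least $\varepsilon/2$.

If $\Delta=1$, take two points separated by a set of $\cA$, and $n+2$ equally spaced distributions on them. This gives $\varepsilon=1/(n+1)$.
Otherwise there is a $j\times j$ incidence matrix $\mathbf{M}$, with $2\leq j\leq n$ and $|\det\mathbf{M}|=\Delta^j$.
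Put $\varepsilon:=\Delta/(33n)$.
Take a maximal family of probability vectors $p$ whose images $\mathbf{M}p$ are $\varepsilon$-separated in the maximum norm, and let $K$ be its size.
The image of the solid simplex $\{p\geq0,\ \sum_ip_i\leq1\}$ has volume $\Delta^j/j!$.
By maximality it is covered by $K$ sets, each the sum of the cube $[-\varepsilon,\varepsilon]^j$ and a segment from 0 to a point of $[0,1]^j$.
Each such set has volume at most $(2\varepsilon)^{j-1}(j+2)$.
Since $\Delta\geq1$ and $j(j+2)\leq8^{j-1}$,
\begin{align}
K\ \geq\ \frac{1}{(j-1)!}\left(\frac{\Delta}{16\varepsilon}\right)^{j-1}\ >\ \frac{(2n)^{j-1}}{(j-1)!}\ \geq\ \binom{n+j-1}{j-1}.
\end{align}
The worst-case bias is therefore at least $\Delta/(66n)$.
\end{proof}

\section{Conclusion}
The $N^{-1/2}$ bias of the empirical KS-distance can be lowered to order $N^{-1}$ for all distributions at once, and no further.
The variance must grow exponentially in the square of the factor gained, so for a single pair of samples the scale of the inequalities of \cite{UP24} remains optimal.
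The gain appears when many distances are combined.
For the average $\hat d$ of our estimators over $r$ independent pairs, the proof of Proposition 2a gives
\begin{align}
\Prob\left[|\hat d-\bar d|>C\beta(\Gamma)+\Gamma z/\sqrt{rN}\right]\ \leq\ 2e^{-2z^2}.
\end{align}
For large $r$ this permits significance tests of a non-zero mean distance at a resolution finer than $N^{-1/2}$.

We have made no attempt to optimise constants, and those in Lemma \ref{extrapolation} would need to be much smaller for practical use.
We do not know which of the logarithmic factors in Proposition 3 are necessary.
Its lower bound concerns the distance to a finite family of distributions, and it remains open whether the distance to a single distribution can be estimated with substantially smaller bias, for instance in the case of half-spaces.

\end{document}
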